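# On-line Learning of Many Targets with Shared Loss Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much an on-line learner saves when several unrelated targets share one set of linear constraints on false positive and false negative mistakes. For two constraints, we associate with each finite target class $F$ a convex polygon $R(F)$, and show that these polygons add when classes are combined. Every pair of budgets that suffices for $m$ targets from $F$ lies in $mR(F)$, and every pair in $(m+\sqrt m)R(F)$ suffices. The coefficient $m+\sqrt m$ is the best possible for every $m$.

Additivity fails for three constraints. For any number of constraints, we determine the limiting budgets per target by means of a single loss whose coefficients vary as a martingale.

## 1 Introduction

This paper concerns the model of learning with loss constraints introduced by Helmbold, Littlestone and Long [HLL00], applied to several learning problems at once. There are $m$ known classes $F_1,\dots,F_m$ of $\{0,1\}$-valued functions, and an unknown target $f_i$ in each $F_i$. In each trial:

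1. The environment chooses an index $i$ and an instance $x$ from the domain of $F_i$,
2. The learner predicts 0 or 1,
3. The value $f_i(x)$ is revealed.

Let $M_+$ and $M_-$ count the false positive and false negative mistakes over all of the targets together. The learner, which is deterministic, must keep one or more linear combinations of $M_+$ and $M_-$ within given budgets.

For example, a laboratory that is calibrating $m$ unrelated tests might be allowed $k$ false alarms and $l$ missed cases in all. It could divide these allowances among the tests in advance. Since one test teaches it nothing about another, can it do any better by keeping them in a common pool? With a single constraint it cannot, because an adversary can force the worst-case loss for each target in turn. The question only arises when there are several simultaneous constraints, as in [HLL00].

There the answer is yes. Consider the class INTERVAL$_3$ of [HLL00], whose functions have the value tables 100, 110 and 111. The minimal budgets $(k,l)$ for one target are $(2,0)$, $(1,1)$ and $(0,2)$, so equal budgets divided in advance require $k\ge m$. The counting algorithm of [HLL00], applied to all $3^m$ combinations of targets, is guaranteed to succeed at about $k=0.79m$. Suppose instead that the learner predicts with 110 for each target not yet identified by a mistake, and stops risking one kind of mistake when its budget is spent. By then at least $k$ targets have been identified by mistakes of that kind. Each of the others costs at most two mistakes of the other kind. Thus any integer $k\ge 2m/3$ suffices, and our results show that nothing smaller does.

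We answer the question for all classes. The technical material is in two parts. Section 2 treats any number of linear constraints. We combine them into one loss, using weights that change as a martingale, and let the adversary choose when to present each instance. The value of this game gives a necessary condition on the budgets. For classes of bounded size, the condition is sufficient to within $O(\sqrt m)$ (Theorem 2).

Section 3 contains our main results, which are much more precise and concern two constraints. We define a polygon $R(F)$ from $F$ alone, and prove the following.

- Every sufficient pair of budgets lies in $R(F_1)+\dots+R(F_m)$ (Theorem 4).
- Conversely, given points $(k_i,l_i)\in R(F_i)$, the budgets $(\sigma+\sum k_i,\ \tau+\sum l_i)$ suffice whenever $\sigma,\tau\ge0$ and $\sigma\tau\ge\sum k_il_i$ (Theorem 5).
- No weaker condition on $\sigma$ and $\tau$ will do (Theorem 8).

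For $m$ targets from one class, this determines the budgets to within the factor $1+1/\sqrt m$, whatever the size or dimension of the class. At $m=1$ this is the same doubling by which [HLL00, Theorem 28] passes between different kinds of constraints. For classes of bounded size, a second algorithm comes within an additive constant, independent of $m$ (Theorem 11). Sharing saves at most a factor of 2, and can save nearly that much (Theorem 13). The appendix extends Theorems 4 and 5 to infinite classes and shows that Theorem 4 is false for three constraints.

The closest work in learning theory is [HLL00], which gives an optimal algorithm for any one class and constraint, and that of Balcan, Blum, Fragkia, Li and Sharma [BBF+26], who describe optimal trade-offs between two kinds of mistakes by variants of the Littlestone dimension. These results can be applied to the class of all combinations of targets, but they do not express the answer in terms of the separate classes. Direct sum questions for other, scalar, measures of learning are studied in [NSY18, HMW24].

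Blackwell's approachability theorem [Bla56] suggests a simpler answer: a pair of budgets should suffice in the long run if each single linear constraint that it implies can be met. Bressan et al. [BBC+25] prove an equivalence of this kind for boosting. In our setting this answer is correct if the targets are presented one after another. When their instances are interleaved, it can be too small by a factor approaching $3/2$ (Theorem 14).

Several of our tools come from elsewhere. The recurrence for $R(F)$ is the one used for expected payoffs in turn-based games with several objectives [CFK+13]. Basset, Kwiatkowska and Wiltsche [BKW16] build strategies for composite games of that kind from strategies for the components, which corresponds to the easy inclusion in Theorem 4. The quantity $\sigma\tau-\sum k_il_i$ is, after scaling, a mixed characteristic polynomial of diagonal $2\times2$ matrices, and our use of it is an on-line relative of the selection argument of Marcus, Spielman and Srivastava [MSS15]. Martingales of weights are familiar from games of incomplete information [AM95]. The potentials in Theorems 2 and 11 follow the use of regularization in approachability (see [ABH11]).

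## 2 General Linear Constraints

### 2.1 Definitions and Notation

Except in Section A.1, a *target class* is a finite non-empty set of $\{0,1\}$-valued functions on a common domain. Let $F_{x,c}=\{f\in F:f(x)=c\}$. An instance $x$ *splits* $F$ if both $F_{x,0}$ and $F_{x,1}$ are non-empty. Two classes have the same *type* if a bijection between them identifies their collections of pairs $(F_{x,0},F_{x,1})$, taken over splitting instances $x$. There are finitely many types of each size.

The domain of the *product* $F_1\times\dots\times F_m$ is the disjoint union of the $m$ domains. The product contains the functions whose restriction to the $i$th domain is in $F_i$ for each $i$. We write $F^m$ for the product of $m$ copies of $F$. For sets of vectors, $K+K'=\{z+z':z\in K,z'\in K'\}$ and $\lambda K=\{\lambda z:z\in K\}$. Vectors are compared componentwise, and $\mathbf R_+$ denotes the non-negative reals.

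As in [HLL00], a system of $r$ constraints is given by a non-negative $r\times2$ matrix $G$ with no zero row or column. Call its columns $g_0$ and $g_1$. A mistake on an instance with true value $c$ costs $g_c$, so the *loss vector* is $L=M_+g_0+M_-g_1$. Let $A(F)$ be the set of $v\in\mathbf R^r_+$ for which some learner maintains $L\le v$ for every target in $F$ and every sequence of instances. In the notation of [HLL00], $v\in A(F)$ means $\mathrm{EGuar}((G,v),F)$.

The following is part of Theorem 1 of [HLL00].

**Lemma 1** *If $v\in A(F)$ and $x$ splits $F$, then $v-g_c\in A(F_{x,c})$ for some $c\in\{0,1\}$.*

**Proof** Present $x$ first, and let $c$ contradict the prediction. From then on, the learner handles $F_{x,c}$ within $v-g_c$. □

Our general algorithms share one outline. They keep a subclass $H_i\subseteq F_i$ containing the $i$th target, initially $F_i$ itself. If an instance $x$ from the $i$th domain does not split $H_i$, they predict the common value. Otherwise they *select* a value $c$ and predict $1-c$. If this is a mistake, the loss grows by $g_c$ and $H_i$ is replaced by $(H_i)_{x,c}$. After a correct prediction nothing is changed. Thus we need only say how $c$ is selected.

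### 2.2 Changing prices

A *price process* $W$ is a martingale $w_0,\dots,w_T$ on a finite filtered probability space, with trivial initial field, whose values are probability vectors in $\mathbf R^r$. Let $E_t$ denote conditional expectation at time $t$. Put $\mathrm{val}_{T+1}(H)=0$ and
$$\mathrm{val}_t(H)=\max\Big\{E_t\,\mathrm{val}_{t+1}(H),\ \max_{x\text{ splits }H}\ \min_{c}\big(w_t\cdot g_c+\mathrm{val}_t(H_{x,c})\big)\Big\},\tag{1}$$
omitting the second term if $|H|=1$. Thus the adversary may wait for the prices to change, or force a mistake at the current prices. Write $\mathrm{Val}_W(H)=\mathrm{val}_0(H)$. This depends only on $W$ and the type of $H$. If $\gamma$ is the largest entry of $G$, then $0\le \mathrm{Val}_W(H)\le\gamma(|H|-1)$.

**Theorem 2** *If $v\in A(F_1\times\dots\times F_m)$, then*
$$w_0\cdot v\ \ge\ \sum_i\mathrm{Val}_W(F_i)\quad\text{for every price process }W.\tag{2}$$
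*Conversely, if (2) holds and each $|F_i|\le n$, then $v+\kappa\sqrt m\,(1,\dots,1)\in A(F_1\times\dots\times F_m)$, where $\kappa$ depends only on $G$ and $n$.*

**Proof** For the first part, we show that $v\in A(H_1\times\dots\times H_m)$ implies $w_t\cdot v\ge\sum_i\mathrm{val}_t(H_i)$. We use downward induction on $t$ and, for each $t$, induction on $\sum|H_i|$. Fix a sample point. Suppose that the first term of (1) attains the maximum for every $i$. If $t=T$, the claim follows from $v\ge0$. If $t<T$, it follows by applying $E_t$ to the claim for $t+1$. Otherwise, some $x$ attains the maximum for some $H_i$. With the $c$ supplied by Lemma 1, induction gives
$$w_t\cdot v\ \ge\ w_t\cdot g_c+\mathrm{val}_t((H_i)_{x,c})+\sum_{j\ne i}\mathrm{val}_t(H_j)\ \ge\ \sum_j\mathrm{val}_t(H_j).$$

For the converse, let $\mathcal T$ be the set of types of size at most $n$. Let $D_0$ be the closure of the set of vectors $(w_0,(\mathrm{Val}_W(H))_{H\in\mathcal T})$, and let $D$ be its convex hull. Both are compact. We need two facts.

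(i) If $(u,d)\in D_0$ and $x$ splits $H$, then $d_H\ge\min_c(u\cdot g_c+d_{H_{x,c}})$. This follows from (1) by continuity.

(ii) If $(u,d)\in D$, then $(u,d')\in D_0$ for some $d'\ge d$. To see this, take finitely many processes $W_j$ and probabilities $\lambda_j$. Give the processes equal length by repeating their last values, which cannot decrease (1). Form a process that starts at the weighted average of their initial prices, draws $j$ with probability $\lambda_j$ at time 1, and then follows $W_j$. Its value for each $H$ is at least $\sum\lambda_j\mathrm{Val}_{W_j}(H)$. Taking limits gives (ii).

During a run, let $\mu_H$ count the current subclasses $H_i$ of type $H$, and let $\xi=(L-v,\mu)$. Let $o$ have its first $r$ components equal to 0 and the rest equal to $\gamma n$. Define
$$\Phi(\xi)=\max_{y\in D}\Big(y\cdot\xi-\tfrac{\sqrt m}{2}\|y-o\|^2\Big).$$
The expression maximized is strictly increasing in each coordinate $d_H$ on $[0,\gamma(n-1)]$. By (ii), the maximizer $y=(u,d)$ therefore lies in $D_0$. When $x$ splits $H_i$, the learner uses (i) to select $c$ with $u\cdot g_c+d_{(H_i)_{x,c}}\le d_{H_i}$.

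A mistake changes $\xi$ by a vector $\delta$ with $y\cdot\delta\le0$ and $\|\delta\|^2\le r\gamma^2+2$. By strong concavity,
$$\Phi(\xi+\delta)\le\Phi(\xi)+\max_{y'}\Big(y'\cdot\delta-\tfrac{\sqrt m}2\|y'-y\|^2\Big)\le\Phi(\xi)+\frac{r\gamma^2+2}{2\sqrt m}.$$
Initially $\Phi\le0$ by (2), and there are fewer than $mn$ mistakes. Hence $\Phi\le n(r\gamma^2+2)\sqrt m/2$ throughout. The constant process at the $j$th unit vector shows that
$$\Phi\ge L_j-v_j-(1+|\mathcal T|\gamma^2n^2)\sqrt m/2.$$
Together these bound $L_j-v_j$ as required. □

In particular, the closure of $\bigcup_m\frac1mA(F^m)$ consists exactly of the $v$ with $w_0\cdot v\ge\mathrm{Val}_W(F)$ for all $W$.

## 3 Two Constraints

For two constraints we can replace the infinitely many conditions (2) by one polygon, and remove the dependence on $n$. This section does not use Theorem 2.

### 3.1 The region $R(F)$ and basic results

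The definition and the first lemma apply to any $r$. If $|F|=1$, let $R(F)=\mathbf R^r_+$. Otherwise let
$$R(F)=\bigcap_{x\text{ splits }F}P(F,x),\qquad P(F,x)=\mathrm{conv}\bigcup_{c\in\{0,1\}}\big(g_c+R(F_{x,c})\big).$$
The set $R(F)$ is a non-empty, convex, upward-closed subset of $\mathbf R^r_+$, and depends only on the type of $F$. One can think of the convex hull as allowing the learner to predict 1 for a fraction of its targets and 0 for the rest.

**Lemma 3**

*(a) $A(F)\subseteq R(F)$.*

*(b) If $\emptyset\ne H\subseteq F$, then $R(F)\subseteq R(H)$.*

*(c) If $z\in R(F)$ and $u\in\mathbf R^r_+$, then some learner for $F$ maintains $u\cdot L\le u\cdot z$.*

**Proof** Each part is by induction on $|F|$, and is trivial when $|F|=1$. Part (a) follows from Lemma 1. For (b), we may assume $|H|>1$. Each $x$ that splits $H$ also splits $F$, and $P(F,x)\subseteq P(H,x)$ by induction. For (c), suppose that $x$ splits $F$. Since $z\in P(F,x)$, there are $c$ and $z'\in R(F_{x,c})$ with $u\cdot(g_c+z')\le u\cdot z$. The learner selects $c$, and after a mistake continues with $z'$. □

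For the rest of Section 3, $r=2$. A *polygon* is a set $\mathrm{conv}(Z)+\mathbf R^2_+$, where $Z\subset\mathbf R^2_+$ is finite and non-empty. Sums, intersections, and convex hulls of unions of finitely many polygons are polygons, so each $R(F)$ is one. We count the two boundary rays among the edges, and write $h_K(u)=\min_{z\in K}u\cdot z$ for $u\in\mathbf R^2_+$.

### 3.2 The polygons add

In general, adding a set does not commute with intersection. One might therefore expect that a learner could use one target to compensate for the adversary's choices on another, and so do better than the sum of the polygons. In the plane this cannot happen.

**Theorem 4** *For any classes $F$ and $F'$, we have $R(F\times F')=R(F)+R(F')$. Consequently,*
$$A(F_1\times\dots\times F_m)\subseteq R(F_1)+\dots+R(F_m).$$

**Proof** We use induction on $|F|+|F'|$. If one class has a single element, the product has the type of the other, and the claim is clear. Otherwise, write $K=R(F)$ and $K'=R(F')$. If $x$ splits $F$, then by induction and the convexity of $K'$,
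$$P(F\times F',x)=\mathrm{conv}\bigcup_c\big(g_c+R(F_{x,c})+K'\big)=P(F,x)+K'.$$
Treating the instances $x'$ that split $F'$ in the same way, we get
$$R(F\times F')=\bigcap_x\big(P(F,x)+K'\big)\ \cap\ \bigcap_{x'}\big(K+P(F',x')\big).\tag{3}$$
Each set on the right contains $K+K'$.

For the other inclusion, let $u$ be the inner normal of an edge of $K+K'$. It suffices to show that every point $z$ of (3) satisfies $u\cdot z\ge h_K(u)+h_{K'}(u)$. The edge is the sum of the faces of $K$ and $K'$ with normal $u$, so one of these faces is itself an edge. By symmetry, assume that it is the face of $K$.

A point in the relative interior of this edge of $K$ lies on the boundary of one of the finitely many sets $P(F,x)$. A line supporting $P(F,x)$ at that point also supports $K$, and so contains the edge. Thus $h_{P(F,x)}(u)=h_K(u)$, and the required inequality holds on all of $P(F,x)+K'$.

The last statement now follows from Lemma 3(a). □

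### 3.3 Algorithm *PCS*

We next give a converse that makes no reference to the sizes of the classes.

**Theorem 5** *Suppose that $(k_i,l_i)\in R(F_i)$ for each $i$, and that $\sigma,\tau\ge0$ satisfy $\sigma\tau\ge\sum_ik_il_i$. Then*
$$v=\Big(\sigma+\sum_ik_i,\ \tau+\sum_il_i\Big)\in A(F_1\times\dots\times F_m).$$

The algorithm, which we call the Pooling Constraint Satisfier, gives each target an *allotment* $\pi_i\in\mathbf R^2_+$ and holds the rest of $v$ in reserve. Call the allotments *safe* if both components of the reserve $v-\sum\pi_i$ are positive and their product exceeds $\sum_i\pi_{i,1}\pi_{i,2}$. The next lemma rests on the fact that, for any one target, safety is a single linear constraint.

**Lemma 6** *Suppose that the allotments are safe, and that $\pi_i$ is a convex combination of $\pi^0,\pi^1\in\mathbf R^2_+$. Then for some $c$ they remain safe when $\pi_i$ is replaced by $\pi^c$.*

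**Proof** Let $(S,T)=v-\sum_{j\ne i}\pi_j$ and $C=\sum_{j\neq i}\pi_{j,1}\pi_{j,2}$. Then $S,T>0$ and $C\ge0$. If the $i$th allotment is $(k,l)\in\mathbf R^2_+$, the condition on the product is $(S-k)(T-l)>C+kl$, that is,
$$Tk+Sl<ST-C.\tag{4}$$
This implies $k<S$ and $l<T$, so it is equivalent to safety. Since (4) is linear and holds at $\pi_i$, it holds at $\pi^0$ or at $\pi^1$. □

**Algorithm PCS.** Let $L^{(i)}$ be the loss vector incurred so far on the $i$th domain. The algorithm maintains safe allotments with $\pi_i\in L^{(i)}+R(H_i)$, starting from $\pi_i=(k_i,l_i)$. When $x$ splits $H_i$, it uses the inclusion $R(H_i)\subseteq P(H_i,x)$ to write $\pi_i$ as a convex combination of points
$$\pi^c\in L^{(i)}+g_c+R((H_i)_{x,c}),\qquad c=0,1.$$
It selects the $c$ given by Lemma 6. If it makes a mistake, it replaces $\pi_i$ by $\pi^c$. □

**Proof of Theorem 5** Only finitely many loss vectors lie below $v+(1,1)$. Hence $v+(\epsilon,\epsilon)$ defines the same constraint as $v$ for small $\epsilon>0$, and we may assume that $\sigma,\tau>0$ and $\sigma\tau>\sum k_il_i$. The initial allotments are then safe. Each update preserves both safety and the condition $\pi_i\in L^{(i)}+R(H_i)$. Therefore $L=\sum L^{(i)}\le\sum\pi_i\le v$ at all times. □

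Note that *PCS* never examines the product class. In a given trial it needs only polygons belonging to one $F_i$, and three running sums.

**Corollary 7** *For every class $F$ and every $m\ge1$,*
$$(m+\sqrt m)\,R(F)\ \subseteq\ A(F^m)\ \subseteq\ m\,R(F).$$

**Proof** Given $(k,l)\in R(F)$, apply Theorem 5 with $(\sigma,\tau)=\sqrt m\,(k,l)$. The second inclusion follows from Theorem 4 and convexity. □

### 3.4 The reserve cannot be reduced

In this subsection $G$ is the identity matrix, so the constraints bound $M_+$ and $M_-$ separately. The condition in Theorem 5 is unchanged if all of the quantities in it are scaled by a common factor. We show that, up to such scaling, it is exactly the right condition.

**Theorem 8** *Suppose that $k_i,l_i>0$ for $i=1,\dots,m$, and that $\sigma,\tau\ge0$ satisfy $\sigma\tau<\sum k_il_i$. For every sufficiently large $N$ there are classes $F_i$ with $N(k_i,l_i)\in R(F_i)$ and*
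$$N\Big(\sigma+\sum k_i,\ \tau+\sum l_i\Big)\notin A(F_1\times\dots\times F_m).$$
*If the pairs $(k_i,l_i)$ are all equal, the classes can be taken to be equal. In particular, for no $m$ can the coefficient $m+\sqrt m$ in Corollary 7 be decreased.*

The proof uses two lemmas. For positive integers $p,q$, let SLICE$(p,q)$ consist of the functions on $p+q$ points that have exactly $p$ zeros and $q$ ones. For a finite non-empty set $\Pi$ of such pairs, place the corresponding slices on disjoint blocks of points. Extend each function by 0 outside its own block, and let $U(\Pi)$ be the union of the extended slices.

**Lemma 9**

*(a) For each $(p,q)\in\Pi$, any learner for $U(\Pi)$ can be forced to make either $p$ false positive or $q$ false negative mistakes.*

*(b) If $k,l\ge0$ and $k/p+l/q\ge1$ for all $(p,q)\in\Pi$, then $(k,l+1)\in R(U(\Pi))$.*

**Proof** For (a), present the points of the block in turn, contradicting every prediction, until $p$ zeros or $q$ ones have been revealed.

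For (b), let $H$ be the extended copy of SLICE$(p,q)$. Predict 0 outside its block and a constant on the unseen points inside. This shows that $(p,0)$ and $(0,q)$ are in $A(H)\subseteq R(H)$, and hence $(k,l)\in R(H)$. If $x$ is in this block, then $U(\Pi)_{x,1}\subseteq H$. By Lemma 3(b), $(k,l)+g_1\in P(U(\Pi),x)$. Since every instance is in some block, the claim follows. □

Let $C_i=\sum_{j\ge i}k_jl_j$, so that $C_{m+1}=0$. Call a pair of reals $(\sigma,\tau)$ *short at stage $i$* if $\sigma<0$ or $\tau<0$ or $\sigma\tau<C_i$.

**Lemma 10** *Let $(\sigma,\tau)$ be short at stage $i\le m$, and put $S=\sigma+k_i$ and $T=\tau+l_i$. There are reals $p,q>0$ with $k_i/p+l_i/q>1$ such that both $(S-p,T)$ and $(S,T-q)$ are short at stage $i+1$.*

**Proof** If $S\le0$, take $p=k_i/2$ and $q=|T|+1$. The case $T\le0$ is symmetric. Assume that $S,T>0$, and let $E=ST-C_{i+1}$. If $E\le0$, take $(p,q)=(k_i,l_i)$.

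Suppose that $E>0$. We claim that $k_iT+l_iS>E$. If $\sigma<0$, this holds because $k_i>S$, and similarly if $\tau<0$. Otherwise it is a rearrangement of $(S-k_i)(T-l_i)<C_{i+1}+k_il_i$. We can therefore choose $p>E/T$ and $q>E/S$ with $k_i/p+l_i/q>1$. Then $(S-p)T$ and $S(T-q)$ are both less than $C_{i+1}$. □

**Proof of Theorem 8** The given pair $(\sigma,\tau)$ is short at stage 1. Applying Lemma 10 repeatedly produces a binary tree of short pairs, with stages $1,\dots,m+1$. Each internal node has associated numbers $p,q$ and two children, $(S-p,T)$ and $(S,T-q)$.

Let $\Pi_i$ contain the pairs $(\lceil Np\rceil,\lceil Nq\rceil)$ for the nodes at stage $i$, and let $F_i=U(\Pi_i)$. The tree is finite, so for large $N$ we have $Nl_i\ge1$ and
$$\frac{Nk_i}{\lceil Np\rceil}+\frac{Nl_i-1}{\lceil Nq\rceil}\ge1$$
at each of these nodes. By Lemma 9(b), $N(k_i,l_i)\in R(F_i)$. If the $(k_i,l_i)$ are all equal, the same holds with $U(\bigcup_j\Pi_j)$ in place of each $F_i$.

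The adversary starts at the root. At a node of stage $i$ it uses Lemma 9(a) on the $i$th domain to force at least $Np$ false positive or at least $Nq$ false negative mistakes. It then moves to the corresponding child. If $(\sigma',\tau')$ is the leaf that it reaches, then
$$M_+\ge N\Big(\sigma+\sum k_i-\sigma'\Big),\qquad M_-\ge N\Big(\tau+\sum l_i-\tau'\Big).$$
Since the leaf is short at stage $m+1$, one of $\sigma',\tau'$ is negative, and so one of the budgets is exceeded. □

### 3.5 Classes of bounded size

The classes just constructed grow with $m$. For classes of bounded size, a constant reserve is enough. Here $G$ is again any constraint matrix with two rows.

**Theorem 11** *For each $G$ and $n$ there is a constant $\kappa$ with the following property. For every $m$, if each $|F_i|\le n$ and $v\in R(F_1)+\dots+R(F_m)$, then $v+(\kappa,\kappa)\in A(F_1\times\dots\times F_m)$.*

**Proof** For $\theta\in[0,1]$, put $u_\theta=(\theta,1-\theta)$ and $V_H(\theta)=h_{R(H)}(u_\theta)$. This function is non-negative, concave and piecewise linear. When $x$ splits $H$, put
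$$Q_{H,x,c}(\theta)=u_\theta\cdot g_c+V_{H_{x,c}}(\theta)-V_H(\theta).$$
Since $R(H)\subseteq P(H,x)$, we have $\min_cQ_{H,x,c}(\theta)\le0$ for every $\theta$.

Only finitely many such functions arise with $|H|\le n$. Choose $0=\theta_0<\dots<\theta_J=1$ so that on each interval $I_j=[\theta_{j-1},\theta_j]$ they are all affine and none takes both signs. Looking at the midpoint of $I_j$ shows that, for each $H$ and $x$, some $Q_{H,x,c}$ is non-positive throughout $I_j$. Let $\Lambda>0$ bound the absolute values of the slopes of all the $Q_{H,x,c}$. Define
$$\Psi(\theta)=u_\theta\cdot(L-v)+\sum_iV_{H_i}(\theta)+2\Lambda\sum_{j=1}^{J-1}\min\{\theta(1-\theta_j),\ \theta_j(1-\theta)\}.$$
Initially $\Psi\le\Lambda J/2$ everywhere. At all times, the slopes $\beta_j$ of $\Psi$ on the intervals $I_j$ satisfy $\beta_j-\beta_{j+1}\ge2\Lambda$.

When $x$ splits $H_i$, the learner finds a $j$ minimizing $|\beta_j|$, and selects $c$ with $Q_{H_i,x,c}\le0$ on $I_j$. If $j>1$, minimality gives $\beta_{j-1}+\beta_j\ge0$, and hence $\beta_{j-1}\ge\Lambda$. Similarly, $\beta_{j+1}\le-\Lambda$ if $j<J$.

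A mistake adds $Q_{H_i,x,c}$ to $\Psi$. The new function is non-decreasing to the left of $I_j$ and non-increasing to its right. It therefore attains its maximum on $I_j$, where it has not increased. Thus $\Psi\le\Lambda J/2$ always. Evaluating at $\theta=0$ and $\theta=1$ gives the theorem with $\kappa=\Lambda J/2$. □

### 3.6 Comparisons with other ways of setting the budgets

Let $G$ be the identity matrix again. A two-element class has the polygon $\{(k,l)\in\mathbf R_+^2:k+l\ge1\}$. One more step of the recurrence gives
$$R(\mathrm{INTERVAL}_3)=\{(k,l)\in\mathbf R^2_+:k+2l\ge2,\ 2k+l\ge2\}.$$
By Theorem 4, the budget $2m/3$ found in the introduction is optimal.

We will use a generalization of this class. For $p,q\ge1$, let STAR$(p,q)$ consist of a *center* function with $p$ zeros and $q$ ones, together with the functions that differ from it at exactly one point. If the learner predicts with the center, its first mistake identifies the target.

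**Lemma 12** *Any learner for* STAR$(p,q)$ *can be forced to have $M_+/(p+1)+M_-\ge1$. It can also be forced to have $M_++M_-/(q+1)\ge1$.*

**Proof** Present the $p$ zeros of the center and then one of its ones. Contradict every prediction, stopping at the first false negative mistake. The second claim is symmetric. □

The budgets that can be divided among the targets in advance form the set $\sum_iA(F_i)$. The next theorem gives the largest possible saving from sharing them instead.

**Theorem 13** *If $v\in A(F_1\times\dots\times F_m)$, then $2v\in\sum_iA(F_i)$. No constant less than 2 has this property, even for equal classes.*

**Proof** By Theorem 4, $v=\sum z_i$ with $z_i\in R(F_i)$, and $2z_i\in A(F_i)$ by Corollary 7.

Now let $F=U(\Pi)$, where $\Pi$ contains all pairs of positive integers with sum $4N$. For these pairs $N/p+N/q\ge1$, so $(N,N+1)\in R(F)$. Hence $A(F^m)$ contains a vector whose components sum to $(2N+1)(m+\sqrt m)$. On the other hand, if $k+l<4N-1$, then Lemma 9(a) with $p=\lfloor k\rfloor+1$ shows that $(k,l)\notin A(F)$. Budgets divided in advance must therefore sum to at least $(4N-1)m$. Let $N$ and $m$ grow. □

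Finally, we consider Blackwell's condition. Let $B(F)$ be the set of pairs $(k,l)$ of positive reals such that, for all $a,b>0$, some learner for $F$ maintains $aM_++bM_-\le ak+bl$. Taking $a=1/k$ and $b=1/l$ shows that $2B(F)\subseteq A(F)$.

**Theorem 14**

*(a) If $(k,l)\in B(F)$, and the adversary may not return to a domain after leaving it, then the budgets $(m+\sqrt m)(k,l)$ suffice for $m$ targets from $F$.*

*(b) For every $\epsilon>0$ there is a class $F$ with $(1,1)\in B(F)$ such that, for every $m$, $(k,k)\in A(F^m)$ implies $k\ge(3/2-\epsilon)m$.*

**Proof** For (a), start with the reserve $(\sigma,\tau)=\sqrt m\,(k,l)$. We maintain $\sigma,\tau\ge0$ and $\sigma\tau\ge jkl$ when $j$ domains remain. On the next domain, use the learner for $a=\tau+l$ and $b=\sigma+k$. Its mistake counts $(p,q)$ satisfy
$$ap+bq\le ak+bl=ab-(\sigma\tau-kl)\le ab.$$
The new reserve $(b-p,a-q)$ is therefore non-negative, and the product of its components is at least $ab-ap-bq\ge\sigma\tau-kl$.

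For (b), let $F$ be the product of STAR$(N,N)$ and a two-element class. These can be learned with losses $\max\{a,b\}$ and $\min\{a,b\}$ respectively, so $(1,1)\in B(F)$. By Lemmas 12 and 3(c), every $z\in R(\mathrm{STAR}(N,N))$ has $z_1+z_2\ge2(N+1)/(N+2)$. By Theorem 4, $(k,k)\in A(F^m)$ implies $2k\ge(3-2/(N+2))m$. □

The worst-case factor by which interleaving raises the budgets above Blackwell's condition thus lies between $3/2$ and 2. We have not determined its exact value.

## References

[ABH11] J. Abernethy, P. L. Bartlett, and E. Hazan. Blackwell approachability and no-regret learning are equivalent. *Proceedings of the 24th Conference on Learning Theory*, 2011.

[AM95] R. J. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.

[BBC+25] M. Bressan, N. Brukhim, N. Cesa-Bianchi, E. Esposito, Y. Mansour, S. Moran, and M. Thiessen. Of dice and games: a theory of generalized boosting. *Proceedings of the 38th Conference on Learning Theory*, 2025.

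[BBF+26] M.-F. Balcan, A. Blum, K. Fragkia, Z. Li, and D. Sharma. Verify to amplify: improving reasoning via learned chain-of-thought verification. arXiv:2603.03538, 2026.

[BKW16] N. Basset, M. Kwiatkowska, and C. Wiltsche. Compositional strategy synthesis for stochastic games with multiple objectives. Technical Report CS-RR-16-03, University of Oxford, 2016.

[Bla56] D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6:1–8, 1956.

[CFK+13] T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, and C. Wiltsche. On stochastic games with multiple objectives. *Mathematical Foundations of Computer Science*, 2013.

[HLL00] D. P. Helmbold, N. Littlestone, and P. M. Long. On-line learning with linear loss constraints. *Information and Computation*, 161:140–171, 2000.

[HMW24] S. Hanneke, S. Moran, and T. Waknine. List sample compression and uniform convergence. arXiv:2403.10889, 2024.

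[MSS15] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182:327–350, 2015.

[NSY18] I. Nachum, J. Shafer, and A. Yehudayoff. A direct sum result for the information complexity of learning. arXiv:1804.05474, 2018.

## A Appendix

### A.1 Extension to infinite classes

For an infinite class $F$, let $R(F)$ be the intersection of the sets $R(H)$ over all finite non-empty $H\subseteq F$. This is closed and convex, though it may be empty. We place no computability requirement on learners. We show that the inclusion in Theorem 4 and Theorem 5 remain true, and hence so does Corollary 7.

Call $(v,F)$ *good* if $v\in A(H)$ for every finite non-empty $H\subseteq F$. If $(v,F)$ is good and $x$ splits $F$, then $(v-g_c,F_{x,c})$ is good for some $c$. Otherwise there would be finite non-empty $H^c\subseteq F_{x,c}$ with $v-g_c\notin A(H^c)$ for both $c$, and $H^0\cup H^1$ would contradict Lemma 1. A learner that always selects such a $c$ keeps its remaining budgets non-negative. Thus $v\in A(F)$ exactly when $(v,F)$ is good.

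Each finite subclass of a product lies in a product of finite subclasses, so Theorem 5 carries over. Now suppose that $v\in A(F_1\times\dots\times F_m)$. For finite non-empty $H_i\subseteq F_i$, consider the tuples $(z_1,\dots,z_m)$ with $z_i\in R(H_i)$ and $\sum z_i=v$. They form a compact set, which is non-empty by Theorem 4. By Lemma 3(b), these sets shrink as the $H_i$ grow, so they have a common point. Hence $v\in\sum R(F_i)$.

### A.2 Theorem 4 fails for three constraints

Let $G$ have the rows $(1,0)$, $(0,1)$ and $(1,1)$, so that the constraints bound $M_+$, $M_-$ and $M_++M_-$. Let $F=\mathrm{STAR}(10,1)$ and $F'=\mathrm{STAR}(1,10)$. We show that $(5,5,7)$ belongs to $A(F^3\times F'^3)$ but not to $3R(F)+3R(F')$.

By Lemmas 12 and 3(c), each $z\in R(F)$ satisfies $z_1/11+z_2\ge1$ and $z_1+z_3\ge2$. Therefore
$$\tfrac{12}{11}(z_1+z_2)+z_3\ge3.$$
By symmetry the same holds on $R(F')$. The left side is thus at least 18 on $3R(F)+3R(F')$. At $(5,5,7)$ it equals $197/11<18$.

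The learner predicts with the center on each domain until a mistake identifies that target, with two exceptions.

1. Suppose that, when the second target from $F$ is identified by a mistake, all mistakes so far have been false positives. On the third copy of $F$, the learner then predicts 1 only at points already seen to have the value 1. Each function in $F$ has at most two ones, so this copy costs no false positive and at most two false negative mistakes.
2. The symmetric rule applies to $F'$, with the two kinds of mistakes interchanged.

The first mistake of the run rules out one of the exceptions, so there are at most seven mistakes in all. If the first exception occurs, the other five targets cause at most five mistakes, at least two of them false positives. Hence $M_+\le5$ and $M_-\le3+2$. The second exception is symmetric. If neither occurs, there are at most six mistakes, and six of one kind would have triggered an exception. In every case the budgets $(5,5,7)$ are met.
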